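# Endogenous treatment effect estimation with heavy-tailed high-dimensional instruments and controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear instrumental variable model with $p$ controls, at most $s$ of which enter the outcome equation. Each instrument and control need only have a bounded $r$th moment, for a known $r\in(1,2]$. The errors have conditional mean zero and uniformly integrable squares, and the structural error is nondegenerate. We also assume an $L_1$ non-collinearity condition, a bounded second moment for the optimal instrument and an $\ell_1$ bound on the first stage. An estimator computed by convex programming is then root-$n$ consistent and asymptotically normal if $s(\log p)^{3/2-1/r}=o(n^{1-1/r})$. When $s\le p^{1/2-\eta}$, $p\to\infty$ and $\log p=o(n)$, this condition is necessary for any estimator to have that property throughout the model.

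**Keywords:** Endogeneity; Heavy tails; High dimensionality; Instrumental variable; Minimax lower bound; Treatment effect

## 1. Introduction

Observational studies of an endogenous treatment often have many candidate instruments and many potential confounders. Belloni et al. (2012) estimated the optimal instrument by the LASSO, and Belloni et al. (2014) introduced double selection of controls. Chernozhukov et al. (2015) allowed $p$ controls and $q$ instruments together. With $m=p+q$, they obtained asymptotic normality when $s^2\log^3m=o(n)$, where $s$ bounds the sparsity of all the nuisance regressions. Gold et al. (2020) treated many endogenous regressors. For exogenous treatments, Bradic et al. (2019) allowed approximate sparsity and heavy-tailed errors, and Loh (2021) studied robust one-step estimators. Lecué and Mendelson (2017) and Depersin (2020) considered sparse recovery and estimation, but not normal limits, under weak moment conditions on the design.

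Theorem 3.1 of Zhong et al. (2021) states that a double selection instrumental variable (DS-IV) estimator is asymptotically normal. Its conditions include bounded sparse eigenvalues of the sample Gram matrix, a third moment bound, $\log m=o(n^{1/3})$ and $s\log(m\vee n)=o(n)$. The last range is too wide to hold along all sequences of distributions. Gaussian regression is a special case of the model, and there, for $s\le c\min(p^{\gamma},n/\log p)$ with $\gamma<1/2$, the minimax expected length of a confidence interval is of order $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017, Theorem 1). The benchmark for light-tailed data is therefore $s\log p=o(\sqrt n)$.

The design conditions, on the other hand, exclude common data. If the controls are independent Student variables with four degrees of freedom and $p/n\to\infty$, the largest diagonal entry of the sample Gram matrix already diverges. This raises the question of how many moments root-$n$ inference needs.

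In this paper, we propose a three-step bounded-instrument (B-IV) estimator. Suppose that each instrument and control has a bounded $r$th moment, $1<r\le2$. Under the conditions on the errors, collinearity and first stage given in Section 3, the estimator is root-$n$ consistent and asymptotically normal, with a consistent standard error, if
$$s(\log p)^{3/2-1/r}=o(n^{1-1/r}).\tag{1.1}$$
For $s\le p^{1/2-\eta}$, $p\to\infty$ and $\log p=o(n)$, we prove that (1.1) is also necessary, including the power of the logarithm. Thus two moments give the whole Gaussian range $s\log p=o(\sqrt n)$. With infinite variances, root-$n$ inference is still possible, on a smaller range. We know of no earlier result of either kind, even for an exogenous treatment.

Several ingredients are borrowed. Truncation of heavy-tailed regressors follows Fan et al. (2021), and sample splitting follows Belloni et al. (2012). Balancing weights with a sup-norm constraint appear in Javanmard and Montanari (2014) and Athey et al. (2018). Our selection step is a Dantzig selector (Candès and Tao, 2007) in instrumental variable form (Gautier and Tsybakov, 2011), analysed in sup-norm as in Lounici (2008). The lower bound joins a sparse Gaussian mixture (Ingster et al., 2010; Cai and Guo, 2017) to the rare-atom construction used for heavy-tailed means (Devroye et al., 2016). The new step in the upper bound is to give every regressor, including each exogenous control, its own bounded instrument. No Gram matrix is then needed.

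Section 2 defines the estimator, Section 3 gives its properties, and Section 4 gives the lower bound. All proofs are in Appendix A. We write $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the number of nonzero entries, the $\ell_1$-norm and the sup-norm. For $a>0$, let $\psi_a(u)=\max\{-a,\min(u,a)\}$, applied to vectors coordinatewise. The Huber loss is
$$H_a(u)=\sup_{|g|\le a}(gu-g^2/2).$$
It is convex and $a$-Lipschitz, with $H_a'=\psi_a$ and $0\le H_a(u)\le u^2/2$.

## 2. Methodology

We observe $n$ independent copies of $(y,d,\mathbf z)$. Here $\mathbf z=(\mathbf w',\mathbf x')'$ consists of instruments $\mathbf w\in\mathbb R^q$ and controls $\mathbf x\in\mathbb R^p$, and
$$y=d\alpha_0+\mathbf x'\boldsymbol\beta_0+\varepsilon,\qquad \mathrm E(\varepsilon\mid\mathbf z)=0,\tag{2.1}$$
$$d=\mathbf z'\boldsymbol\theta_0+v,\qquad \mathrm E(v\mid\mathbf z)=0.\tag{2.2}$$
The errors may be correlated, asymmetric and heteroskedastic. The optimal instrument is $d^*=\mathbf z'\boldsymbol\theta_0$. The dimensions and the distribution may change with $n$.

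Fix $r\in(1,2]$. For $k\in\{p,m\}$, put
$$T_k=\Big(\frac n{\log 2k}\Big)^{1/r},\qquad \rho_k=\Big(\frac{\log 2k}n\Big)^{1-1/r}.$$
Write $\rho=\rho_p$, $\tau=\sqrt{\log(2p)/n}$, $\bar{\mathbf x}=\psi_{T_p}(\mathbf x)$ and $\bar{\mathbf z}=\psi_{T_m}(\mathbf z)$. The tuning parameters are a constant $M>0$ and a slowly diverging sequence $t=t_n$.

Take $n$ even and split the sample into halves of size $N=n/2$, with averages $\mathbb E_1$ and $\mathbb E_2$. A vector $u\in\mathbb R^N$ is regarded as a variable on the second half. The algorithm has three steps.

**Step 1.** Estimate the optimal instrument by $\hat d^*=\mathbf z'\hat{\boldsymbol\theta}$, where $\hat{\boldsymbol\theta}$ minimizes
$$\mathbb E_1H_t(d-\bar{\mathbf z}'\boldsymbol\theta)\quad\text{subject to}\quad\|\boldsymbol\theta\|_1\le(t^2\rho_m)^{-1}.\tag{2.3}$$

**Step 2.** For $j=0,1,\dots,p$, let $\hat u_j\in\mathbb R^N$ minimize $\|u\|_\infty$ subject to
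$$|\mathbb E_2[u\hat d^*]-1\{j=0\}|\le\tfrac14,\qquad \max_{1\le k\le p}|\mathbb E_2[u\bar x_k]-1\{j=k\}|\le t\rho.\tag{2.4}$$
Put $\omega_k=\rho+\mathbb E_2|x_k-\bar x_k|$. Select the controls by letting $(\tilde\alpha,\tilde{\boldsymbol\beta})$ minimize, over $(a,\mathbf b)$,
$$\sum_{k=1}^p\omega_k|b_k|\quad\text{subject to}\quad\max_{0\le j\le p}|\mathbb E_2[\hat u_j(y-da-\mathbf x'\mathbf b)]|\le t\tau.\tag{2.5}$$

**Step 3.** Let $\hat h\in\mathbb R^N$ minimize
$$\mathbb E_2(\hat d^*-u)^2\quad\text{subject to}\quad\|u\|_\infty\le M,\quad\|\mathbb E_2[u\bar{\mathbf x}]\|_\infty\le t\rho.\tag{2.6}$$
With $\tilde\varepsilon=y-d\tilde\alpha-\mathbf x'\tilde{\boldsymbol\beta}$, set
$$\hat\alpha_2=\frac{\mathbb E_2[\hat h(y-\mathbf x'\tilde{\boldsymbol\beta})]}{\mathbb E_2[\hat hd]},\qquad \hat\sigma_2^2=\frac{\mathbb E_2[\hat h^2\psi_t(\tilde\varepsilon)^2]}{(\mathbb E_2[\hat hd])^2}.\tag{2.7}$$
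Exchange the halves to obtain $\hat\alpha_1$ and $\hat\sigma_1^2$. The B-IV estimator is $\hat\alpha=(\hat\alpha_1+\hat\alpha_2)/2$, and its variance estimator is $\hat\sigma^2=(\hat\sigma_1^2+\hat\sigma_2^2)/2$.

Each step is a linear or convex quadratic program of polynomial size. Ties are broken by a fixed measurable rule. If a program is infeasible or a denominator vanishes, we set $\hat\alpha=0$ and $\hat\sigma=1$.

**Remark.** The controls are truncated when the instruments are built, but not in the residual $y-da-\mathbf x'\mathbf b$. The moment conditions therefore stay exact, however large $\boldsymbol\beta_0$ is. Among very many controls, some will have extreme sample values. The weights $\omega_k$ penalize those columns, while the total weight of the $s$ relevant controls remains of order $s\rho$.

## 3. Theoretical properties

We consider any sequence of distributions satisfying (2.1), (2.2) and the following conditions, with a constant $L\ge1$.

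**(A)** $\max_{j\le m}\mathrm E|z_j|^r\le L$ and $\mathrm E(d^{*2})\le L$.

**(B)** $\mathrm E\varepsilon^2\le L$, $\mathrm Ev^2\le L$ and $\mathrm E(\varepsilon^2\mid\mathbf z)\ge1/L$. The variables $\varepsilon^2$ and $v^2$ are uniformly integrable over $n$.

**(C)** $\mathrm E|ad^*+\mathbf x'\mathbf b|\ge L^{-1}\max(|a|,\|\mathbf b\|_\infty)$ for all $a\in\mathbb R$ and $\mathbf b\in\mathbb R^p$.

**(D)** $\|\boldsymbol\beta_0\|_0\le s$ with $s\ge1$, $t\to\infty$, and $t^2(s\rho_p+\|\boldsymbol\theta_0\|_1\rho_m)\to0$.

Condition (A) restricts the instruments and controls one coordinate at a time. The uniform integrability in Condition (B) is automatic if the error laws are fixed and have finite variances.

Condition (C) says that each of $d^*,x_1,\dots,x_p$ is at $L_1$ distance at least $1/L$ from the span of the others. It is a population condition, and it is not implied by a sparse eigenvalue condition. Given (A), it holds if the smallest eigenvalue of $\mathrm E(\mathbf z\mathbf z')$ and the Euclidean norm of the instrument coefficients are bounded away from zero, and the $L_1$ and $L_2$ norms of linear forms in $\mathbf z$ are comparable. This covers sub-Gaussian designs with eigenvalues bounded above and below and relevant instruments. By Jensen's inequality, (C) also holds if $d^*,x_1,\dots,x_p$ are independent and centred, with first absolute moments bounded away from zero. The controls may then have infinite variance.

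For $r=2$ and slowly growing $t$, the first-stage part of Condition (D) holds if $\boldsymbol\theta_0$ has bounded Euclidean norm and $\|\boldsymbol\theta_0\|_0\log m=o(n)$. The regression of the instruments on the controls need not be sparse.

Let $h=h(\mathbf z)$ be the $L_2$ projection of $d^*$ on the convex set
$$\mathcal U=\{u(\mathbf z):|u|\le M,\ \|\mathrm E(u\mathbf x)\|_\infty\le t\rho\},$$
and define $\sigma_n^2=\mathrm E(h^2\varepsilon^2)/\{\mathrm E(hd^*)\}^2$.

**Lemma 3.1** (Preliminary estimators). *Under Conditions (A)–(D), $\mathbb E_2|\hat d^*-d^*|=o_p(1)$ and*
$$|\tilde\alpha-\alpha_0|+\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_\infty=O_p(t\tau),\qquad\sum_{k=1}^p\omega_k|\tilde\beta_k-\beta_{0k}|=O_p(ts\rho\tau).$$

**Lemma 3.2** (Bounded instrument). *Under Conditions (A)–(D), $\mathbb E_2(\hat h-h)^2=o_p(1)$. Moreover, $\mathrm E(hd^*)$ and $\sigma_n^2$ are bounded away from zero and infinity.*

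The main result follows from these lemmas.

**Theorem 3.1.** *Fix $r\in(1,2]$ and $M>0$, and suppose that Conditions (A)–(D) hold.*

*(i) The B-IV estimator satisfies*
$$\hat\alpha-\alpha_0=\frac1n\sum_{i=1}^n\frac{h(\mathbf z_i)\varepsilon_i}{\mathrm E(hd^*)}+o_p(n^{-1/2})+O_p\Big\{t^2s\Big(\frac{\log2p}n\Big)^{3/2-1/r}\Big\},\tag{3.1}$$
*and $\hat\sigma/\sigma_n\to1$ in probability.*

*(ii) If also $t^2s(\log2p)^{3/2-1/r}=o(n^{1-1/r})$, then, in distribution,*
$$\sigma_n^{-1}\sqrt n(\hat\alpha-\alpha_0)\to N(0,1),\qquad\hat\sigma^{-1}\sqrt n(\hat\alpha-\alpha_0)\to N(0,1).\tag{3.2}$$

If $p\ge2$, (1.1) holds and $\|\boldsymbol\theta_0\|_1\rho_m\to0$, every sufficiently slowly diverging $t$ is admissible. Compared with the conditions of Zhong et al. (2021), Theorem 3.1 needs no sample eigenvalue bounds, no third moments and no restriction $\log m=o(n^{1/3})$. Compared with Chernozhukov et al. (2015), the case $r=2$ has a wider sparsity range and weaker moment conditions. However, those authors need only uncorrelated errors and allow approximate sparsity, which we do not.

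Under homoskedasticity and a norm comparison, bounding the instrument costs no precision.

**Corollary 3.1.** *Let $r=2$ and let the conditions of Theorem 3.1(ii) hold. Let $h^*$ be the residual from the population least squares regression of $d^*$ on $\mathbf x$. Suppose that $\mathrm E(\varepsilon^2\mid\mathbf z)=\sigma_\varepsilon^2$, that $h^{*2}$ is uniformly integrable, and that $\{\mathrm E(\mathbf x'\mathbf b)^2\}^{1/2}\le L\,\mathrm E|\mathbf x'\mathbf b|$ for all $\mathbf b$. If the integers $M=M_n$ diverge sufficiently slowly, then (3.2) holds and*
$$\sigma_n^2\le\{1+o(1)\}\,\sigma_\varepsilon^2/\mathrm E(h^{*2}).$$

Here $\sigma_\varepsilon^2/\mathrm E(h^{*2})$ is the optimal-instrument variance with all controls partialled out, as in Chernozhukov et al. (2015). We state an inequality because approximate orthogonalization can give a smaller variance (van de Geer, 2019).

## 4. The effect of heavy tails on the admissible sparsity

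The last term in (3.1) cannot be avoided, even with an exogenous treatment and Gaussian errors. Let $\mathcal P_n$ be the set of distributions satisfying (2.1) and (2.2) with the following properties:

- $q=1$, $d=w$ and $\|\boldsymbol\beta_0\|_0\le s$;
- Conditions (A) and (C) hold with $L=3$;
- $\varepsilon$ is Gaussian and independent of $\mathbf z$, with variance in $[1/2,1]$.

Every sequence from $\mathcal P_n$ satisfies Condition (B) and has $\|\boldsymbol\theta_0\|_1=1$.

**Theorem 4.1.** *Fix $r\in(1,2]$ and $\eta\in(0,1/2)$. Suppose that $p\to\infty$, $\log p=o(n)$ and $1\le s\le p^{1/2-\eta}$. Let $\check\alpha$ be any estimator.*

*(i) There is $c>0$, depending only on $r$ and $\eta$, such that*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}P\Big[|\check\alpha-\alpha_0|\ge c\min\Big\{s\Big(\frac{\log p}n\Big)^{3/2-1/r},\Big(\frac{\log p}n\Big)^{1/r-1/2}\Big\}\Big]\ge\frac12.$$

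*(ii) Suppose that, along every sequence $P_n\in\mathcal P_n$, $\sqrt n(\check\alpha-\alpha_0)/\varsigma_n\to N(0,1)$ in distribution for some bounded positive numbers $\varsigma_n$, which may depend on the sequence. Then (1.1) holds.*

When $s\rho\to0$, the minimum in (i) is eventually its first term. It matches the last term of (3.1) apart from the factor $t^2$, which may diverge arbitrarily slowly. Under the restrictions on $s$ and $p$ in Theorem 4.1, condition (1.1) is thus necessary and sufficient for root-$n$ normal inference. For example, with moments of order $3/2$ the exact range is $s=o\{n^{1/3}/(\log p)^{5/6}\}$.

## Appendix A. Proofs

Throughout, $C$ denotes a constant that does not depend on $n$, and "w.h.p." means with probability tending to one. Let $\mathcal F$ be generated by the first half of the sample and the $\mathbf z_i$ of the second half. The vectors $\hat u_j$ and $\hat h$ are $\mathcal F$-measurable. Under (D), $\tau\le\rho\to0$ for large $n$.

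We use two standard maximal inequalities (see Bühlmann and van de Geer, 2011, Chapter 14). Let the vectors $(\xi_{ij})_{j\le J}$, $i\le N$, be independent, and put $Z=\max_j|N^{-1}\sum_i(\xi_{ij}-\mathrm E\xi_{ij})|$. If $|\xi_{ij}|\le B$ and $\mathrm E\xi_{ij}^2\le V$, Bernstein's inequality gives
$$\mathrm EZ\le C\big\{\sqrt{V\log(2J)/N}+B\log(2J)/N\big\}.\tag{A.1}$$
If $|\xi_{ij}|\le F_i$ for random variables $F_i$, symmetrization and Hoeffding's inequality give
$$\mathrm EZ\le CN^{-1}\Big\{\log(2J)\sum_i\mathrm EF_i^2\Big\}^{1/2}.\tag{A.2}$$

By (A),
$$\mathrm E|x_k-\bar x_k|\le LT_p^{1-r}=L\rho,\qquad\mathrm E\bar x_k^2\le LT_p^{2-r}.\tag{A.3}$$
Also $T_p\tau^2=T_p^{1-r/2}\tau=\rho$. Hence, for any collection of at most $p+1$ nonrandom, uniformly bounded functions $g_j(\mathbf z)$, (A.1) and (A.3) give
$$\max_{j,k}|\mathbb E_2[g_j\bar x_k]-\mathrm E(g_jx_k)|=O_p(\rho),\qquad\max_k\mathbb E_2|\bar x_k|=O_p(1).\tag{A.4}$$
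The same calculations apply to $\bar{\mathbf z}$, with $T_m$ and $\rho_m$.

### A.1. Proof of Lemma 3.1

*The first stage.* Put $R=(t^2\rho_m)^{-1}$. By (D), $\|\boldsymbol\theta_0\|_1\le R$ for large $n$. Let $\xi_i$ be independent random signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and (A.1) give
$$\mathrm E\sup_{\|\boldsymbol\theta\|_1\le R}\big|(\mathbb E_1-\mathrm E)\{H_t(d-\bar{\mathbf z}'\boldsymbol\theta)-H_t(d)\}\big|\le4tR\,\mathrm E\|\mathbb E_1[\xi\bar{\mathbf z}]\|_\infty\le C/t.$$
On this ball, replacing $\bar{\mathbf z}$ by $\mathbf z$ changes the expected loss by at most $tRL\rho_m=L/t$.

Put $e=d^*-\hat d^*$. In the rest of this part, $\mathrm E$ integrates over a new observation with $\hat{\boldsymbol\theta}$ held fixed. Comparing $\hat{\boldsymbol\theta}$ with $\boldsymbol\theta_0$ in (2.3) yields
$$\mathrm EH_t(v+e)\le\mathrm EH_t(v)+O_p(1/t)\le\tfrac12\mathrm Ev^2+O_p(1/t).\tag{A.5}$$

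Let $v^\circ=\psi_{t/4}(v)-\mathrm E\{\psi_{t/4}(v)\mid\mathbf z\}$, so that $|v^\circ|\le t/2$. Since $\mathrm E(v\mid\mathbf z)=0$, the variable $v-v^\circ$ is the conditionally centred version of $v-\psi_{t/4}(v)$. By (B),
$$\mathrm E(v-v^\circ)^2\le\mathrm E[v^21\{|v|>t/4\}]\to0.$$
For $a\in(0,1]$ and $t\ge2$, take $g=v^\circ+a\,\mathrm{sign}(e)$ in the definition of $H_t$. Both $v$ and $v^\circ$ have conditional mean zero, so
$$\mathrm EH_t(v+e)\ge\tfrac12\mathrm Ev^2-\tfrac12\mathrm E(v-v^\circ)^2+a\,\mathrm E|e|-a^2/2.$$
With (A.5), this gives $\mathrm E|e|\le a/2+o_p(1)$ for every fixed $a$. Hence $\mathrm E|e|=o_p(1)$. Markov's inequality, conditionally on the first half, gives $\mathbb E_2|e|=o_p(1)$.

*Existence of bounded instruments.* By (C), each coefficient of $ad^*+\mathbf x'\mathbf b$ is a linear functional of norm at most $L$ on a subspace of $L_1$ of the law of $\mathbf z$. The Hahn–Banach theorem gives nonrandom functions $u_0(\mathbf z),\dots,u_p(\mathbf z)$ with
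$$|u_j|\le L,\qquad\mathrm E(u_jd^*)=1\{j=0\},\qquad\mathrm E(u_jx_k)=1\{j=k\}.\tag{A.6}$$
By (A.2) with $F_i=L|d_i^*|$,
$$\max_j|\mathbb E_2[u_j\hat d^*]-1\{j=0\}|\le O_p(\tau)+L\,\mathbb E_2|e|=o_p(1).$$
Together with (A.4) and $t\to\infty$, this shows that all the $u_j$ are feasible in (2.4) w.h.p. Thus $\max_j\|\hat u_j\|_\infty\le L$ w.h.p.

On this $\mathcal F$-measurable event, apply (A.2) conditionally on $\mathcal F$, with $F_i=L|\varepsilon_i|$ and then $F_i=L|v_i|$. We obtain
$$\max_j|\mathbb E_2[\hat u_j\varepsilon]|+\max_j|\mathbb E_2[\hat u_jv]|=O_p(\tau).$$
Hence $(\alpha_0,\boldsymbol\beta_0)$ is feasible in (2.5) w.h.p. Since $d=\hat d^*+e+v$ and eventually $t\ge L$, we also have w.h.p., for all $j$ and $k$,
$$|\mathbb E_2[\hat u_jd]-1\{j=0\}|\le\tfrac13,\qquad|\mathbb E_2[\hat u_jx_k]-1\{j=k\}|\le t\omega_k.\tag{A.7}$$

*The selection step.* Put $\Delta_0=\tilde\alpha-\alpha_0$, $\Delta_k=\tilde\beta_k-\beta_{0k}$ and $D=\max_{0\le j\le p}|\Delta_j|$. Let $S$ be the support of $\boldsymbol\beta_0$ and $W=\sum_{k\in S}\omega_k$. By (A.3), $\mathrm EW\le(1+L)s\rho$, so $tW=o_p(1)$.

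When the true parameter is feasible, minimality in (2.5) gives $\sum_{k\notin S}\omega_k|\Delta_k|\le\sum_{k\in S}\omega_k|\Delta_k|$. Therefore
$$\sum_{k=1}^p\omega_k|\Delta_k|\le2WD.\tag{A.8}$$
Feasibility of both points gives $|\mathbb E_2[\hat u_j(d\Delta_0+\sum_kx_k\Delta_k)]|\le2t\tau$ for every $j$. By (A.7) and (A.8),
$$D\le2t\tau+(\tfrac13+2tW)D.$$
So $D\le4t\tau$ w.h.p., and (A.8) gives the last assertion. ∎

### A.2. Proof of Lemma 3.2

*The population problem.* Put $\lambda=t\rho$. Let $\mathbf c$ minimize the convex, coercive function
$$\mathrm EH_M(d^*-\mathbf x'\mathbf c)+\lambda\|\mathbf c\|_1.$$
Comparison with zero gives $\rho\|\mathbf c\|_1\le L/(2t)$. Define $h=\psi_M(d^*-\mathbf x'\mathbf c)$. The first-order conditions are
$$\|\mathrm E(h\mathbf x)\|_\infty\le\lambda,\qquad\mathrm E(h\,\mathbf x'\mathbf c)=\lambda\|\mathbf c\|_1.\tag{A.9}$$
Since $h$ is the point of $[-M,M]$ closest to $d^*-\mathbf x'\mathbf c$, we have pointwise
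$$(d^*-h)(u-h)\le(\mathbf x'\mathbf c)(u-h)\quad\text{whenever }|u|\le M.\tag{A.10}$$
For $u\in\mathcal U$, the right side has nonpositive expectation by (A.9). So $h$ is the projection of $d^*$ on $\mathcal U$, and
$$2\mathrm E(hd^*)-\mathrm Eh^2\ge2\mathrm E(ud^*)-\mathrm Eu^2\quad\text{for all }u\in\mathcal U.\tag{A.11}$$

Take $u=au_0$, with $u_0$ from (A.6) and $a=\min(M/L,1/L^2)$. The right side of (A.11) is then at least $a$. Hence $a/2\le\mathrm E(hd^*)\le M\sqrt L$, and the Cauchy–Schwarz inequality gives $\mathrm Eh^2\ge a^2/(4L)$. By (B), $\mathrm Eh^2/L\le\mathrm E(h^2\varepsilon^2)\le M^2L$. This proves the bounds on $\sigma_n^2$.

*The sample problem.* By (A.4) and (A.9), $h^\circ=h/(1+t^{-1/2})$ is feasible in (2.6) w.h.p. The projection inequality for $\hat h$ then gives $\mathbb E_2[(\hat d^*-\hat h)(h^\circ-\hat h)]\le0$. By Lemma 3.1,
$$\mathbb E_2[(d^*-\hat h)(h-\hat h)]\le2M\,\mathbb E_2|\hat d^*-d^*|+Mt^{-1/2}(\mathbb E_2|d^*|+M)=o_p(1).$$
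Adding the sample average of (A.10) with $u=\hat h$ yields
$$\mathbb E_2(\hat h-h)^2\le\mathbb E_2[(\mathbf x'\mathbf c)(\hat h-h)]+o_p(1).$$

We bound the average on the right in three pieces:

- By (A.3), replacing $\mathbf x$ by $\bar{\mathbf x}$ changes it by at most $2M\sum_k|c_k|\,\mathbb E_2|x_k-\bar x_k|=O_p(\rho\|\mathbf c\|_1)$.
- By (2.6), $\mathbb E_2[(\bar{\mathbf x}'\mathbf c)\hat h]\le\lambda\|\mathbf c\|_1$.
- By (A.4) and (A.9), $\mathbb E_2[(\bar{\mathbf x}'\mathbf c)h]=\lambda\|\mathbf c\|_1+O_p(\rho\|\mathbf c\|_1)$.

Since $\rho\|\mathbf c\|_1\to0$, we conclude that $\mathbb E_2(\hat h-h)^2=o_p(1)$. ∎

### A.3. Proof of Theorem 3.1

*The expansion.* By (2.1) and (2.7),
$$\mathbb E_2[\hat hd]\,(\hat\alpha_2-\alpha_0)=\mathbb E_2[h\varepsilon]+\mathbb E_2[(\hat h-h)\varepsilon]-\sum_{k=1}^p\mathbb E_2[\hat hx_k]\Delta_k.\tag{A.12}$$
Lemma 3.2, the Cauchy–Schwarz inequality and $\mathrm Ed^2\le2L$ give $\mathbb E_2[\hat hd]=\mathrm E(hd^*)+o_p(1)$. Also $\mathbb E_2[h\varepsilon]=O_p(n^{-1/2})$.

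For every $a>0$,
$$\mathbb E_2[(\hat h-h)^2\varepsilon^2]\le a\,\mathbb E_2(\hat h-h)^2+4M^2\,\mathbb E_2[\varepsilon^21\{\varepsilon^2>a\}].\tag{A.13}$$
Let $n\to\infty$ and then $a\to\infty$. By Lemma 3.2 and (B), both the left side of (A.13) and its conditional expectation given $\mathcal F$ are $o_p(1)$. That conditional expectation is the conditional variance of $\sqrt N\,\mathbb E_2[(\hat h-h)\varepsilon]$, whose conditional mean is zero. So the second term on the right of (A.12) is $o_p(n^{-1/2})$.

Once $t\ge M$, (2.6) gives $|\mathbb E_2[\hat hx_k]|\le t\omega_k$. By Lemma 3.1, the last term of (A.12) is $O_p(t^2s\rho\tau)$, where $\rho\tau=\{\log(2p)/n\}^{3/2-1/r}$. The same argument applies to $\hat\alpha_1$, and averaging proves (3.1).

*The variance estimator.* By (A.4) and $\omega_k\ge\rho$,
$$\mathbb E_2|x_k|\le\mathbb E_2|\bar x_k|+\omega_k\le O_p(1)\,\omega_k/\rho$$
uniformly in $k$. Lemma 3.1 then gives $\mathbb E_2|\tilde\varepsilon-\varepsilon|=O_p(ts\tau)$. The function $\psi_t^2$ is $2t$-Lipschitz and $\tau\le\rho$, so
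$$\mathbb E_2|\psi_t(\tilde\varepsilon)^2-\psi_t(\varepsilon)^2|=O_p(t^2s\rho)=o_p(1).$$
By uniform integrability, $\mathbb E_2[\varepsilon^2-\psi_t(\varepsilon)^2]=o_p(1)$. By (A.13) and the Cauchy–Schwarz inequality, $\mathbb E_2[(\hat h^2-h^2)\varepsilon^2]=o_p(1)$. The weak law for uniformly integrable arrays gives $\mathbb E_2[h^2\varepsilon^2]=\mathrm E(h^2\varepsilon^2)+o_p(1)$. Hence $\hat\sigma_2^2=\sigma_n^2+o_p(1)$, and likewise for $\hat\sigma_1^2$. This proves (i).

*The normal limit.* Under the condition in (ii), the last term of (3.1) is $o_p(n^{-1/2})$. The variables $h^2\varepsilon^2\le M^2\varepsilon^2$ are uniformly integrable, and their means are bounded away from zero. Lindeberg's theorem and Slutsky's lemma give (3.2). ∎

### A.4. Proof of Corollary 3.1

Put $\bar h=\psi_{M/2}(h^*)$ and $e_M=\sup_n\{\mathrm E(\bar h-h^*)^2\}^{1/2}$. Uniform integrability gives $e_M\to0$ as $M\to\infty$. Since $\mathrm E(h^*\mathbf x)=0$,
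$$|\mathrm E(\bar h\,\mathbf x'\mathbf b)|\le e_M\{\mathrm E(\mathbf x'\mathbf b)^2\}^{1/2}\le Le_M\,\mathrm E|\mathbf x'\mathbf b|.$$
By the Hahn–Banach theorem, there is $g(\mathbf z)$ with $|g|\le Le_M$ and $\mathrm E(g\mathbf x)=\mathrm E(\bar h\mathbf x)$.

For large $M$, the function $u=\bar h-g$ belongs to $\mathcal U$ and is orthogonal to $\mathbf x$. By (A.11),
$$\frac{\sigma_\varepsilon^2}{\sigma_n^2}=\frac{\{\mathrm E(hd^*)\}^2}{\mathrm Eh^2}\ge2\mathrm E(hd^*)-\mathrm Eh^2\ge2\mathrm E(uh^*)-\mathrm Eu^2\ge\mathrm Eh^{*2}-(1+L)^2e_M^2.$$
Condition (C) gives $\mathrm Eh^{*2}\ge L^{-2}$, so the variance bound holds whenever $M_n\to\infty$.

For each fixed integer $M$, the Kolmogorov distances in (3.2) tend to zero. Their maximum over integers $M\le\bar M_n$ therefore tends to zero for some $\bar M_n\to\infty$. Any diverging integer sequence $M_n\le\bar M_n$ has the stated properties. ∎

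### A.5. Proof of Theorem 4.1

*Construction.* Put
$$\kappa=\frac{\eta\log p}{4n},\qquad\mu=\kappa^{1-1/r},\qquad s'=\min\{s,\lfloor1/(2\mu^2)\rfloor\},\qquad a_n=s'\mu\sqrt\kappa.$$
For large $n$ we have $s'\ge1$, $\kappa\le s'\kappa\le s'\mu^2\le1/2$, and
$$a_n\ge\min\{s\kappa^{3/2-1/r},\ \kappa^{1/r-1/2}/4\}.\tag{A.14}$$
Let $G$ be the mixture that gives weight $1-\kappa$ to $N(\mu,1)$ and weight $\kappa$ to the point $x_*=-(1-\kappa)\kappa^{-1/r}$. It has mean zero. Both $G$ and $N(\mu,1)$ have $r$th absolute moment at most $3$.

Let $w$ be a random sign, independent of a pair $(\mathbf X,Y)$. Set $d=w$, $\mathbf x=w\mathbf X$ and $y=wY$. We use the following laws for $(\mathbf X,Y)$, in all of which the $X_j$ are independent.

- Under $P_0$, every $X_j$ has law $G$, and $Y\sim N(a_n,1)$ is independent of $\mathbf X$. Here $\alpha_0=a_n$ and $\boldsymbol\beta_0=0$.
- Under $P_S$, where $|S|=s'$, we take $X_j\sim N(\mu,1)$ for $j\in S$ and $X_j\sim G$ otherwise. Given $\mathbf X$, $Y\sim N(\sqrt\kappa\sum_{j\in S}X_j,\,1-s'\kappa)$. Here $\alpha_0=0$ and $\boldsymbol\beta_0=\sqrt\kappa\,\mathbf 1_S$.

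*These laws belong to $\mathcal P_n$.* Only (C) needs checking. Put $B=\mathrm E|a+\mathbf X'\mathbf b|=\mathrm E|ad^*+\mathbf x'\mathbf b|$. Conditioning on all coordinates but the $j$th gives
$$B\ge(1-\kappa)\sqrt{2/\pi}\,|b_j|\ge|b_j|/3.$$
Under $P_0$, Jensen's inequality gives $B\ge|a|$. Under $P_S$, conditional Jensen removes the centred coordinates outside $S$ and leaves a Gaussian variable. Thus
$$B\ge\max\big\{|a+\mu\mathbf 1_S'\mathbf b|,\ \sqrt{2/\pi}\,\|\mathbf b_S\|_2\big\}.$$
It follows that $|a|\le|a+\mu\mathbf 1_S'\mathbf b|+\mu\sqrt{s'}\|\mathbf b_S\|_2\le3B$.

*The chi-square distance.* Let $\phi_V$ be the $N(0,V)$ density. For one observation, the likelihood ratio of $P_S$ to $P_0$ is
$$\Lambda_S=\prod_{j\in S}\frac{1\{X_j\ne x_*\}}{1-\kappa}\cdot\frac{\phi_{1-s'\kappa}\{Y-a_n-\sqrt\kappa\sum_{j\in S}(X_j-\mu)\}}{\phi_1(Y-a_n)}.$$
Take two sets $S,S'$ and put $K=|S\cap S'|$. Under $P_0$, the event that no coordinate in $S\cup S'$ equals $x_*$ has probability $(1-\kappa)^{2s'-K}$. Given that event, $((X_j-\mu)_{j\in S\cup S'},\,Y-a_n)$ is standard Gaussian. The last factor of $\Lambda_S$ is then the density of $N(0,I+A_S)$ relative to $N(0,I)$, where
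$$A_S=\sqrt\kappa\begin{pmatrix}0&\mathbf 1_S\\\mathbf 1_S'&0\end{pmatrix}.$$
The operator norms of $A_S$ and $A_{S'}$ are less than one. Gaussian integration shows that the product of the two density ratios has mean $\det(I-A_SA_{S'})^{-1/2}=(1-K\kappa)^{-1}$. Since $K\kappa\le1/2$,
$$\mathrm E_0(\Lambda_S\Lambda_{S'})=(1-\kappa)^{-K}(1-K\kappa)^{-1}\le e^{4K\kappa}.$$

Fix $s'$ disjoint blocks of $J=\lfloor p/s'\rfloor$ indices. Draw $S$ by taking one index uniformly and independently from each block, and let $\bar P$ be the resulting mixture of the $n$-sample laws $P_S^n$. For two independent draws, $K$ is binomial with parameters $s'$ and $1/J$. As $e^{4n\kappa}=p^\eta$,
$$1+\chi^2(\bar P,P_0^n)\le\mathrm Ep^{\eta K}\le(1+p^\eta/J)^{s'}\le\exp(2s^2p^{\eta-1})\le\exp(2p^{-\eta})\to1.$$
So the total variation distance between $\bar P$ and $P_0^n$ tends to zero.

*Part (i).* The events $\{|\check\alpha-a_n|<a_n/2\}$ and $\{|\check\alpha|<a_n/2\}$ are disjoint. Hence
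$$P_0^n(|\check\alpha-a_n|\ge a_n/2)+\bar P(|\check\alpha|\ge a_n/2)\ge1-o(1).$$
Together with (A.14), this proves (i).

*Part (ii).* The normal limit holds along every sequence, so $\max_S|P_S^n(\check\alpha\le0)-1/2|\to0$. Thus $\bar P(\check\alpha\le0)\to1/2$, and therefore $P_0^n(\check\alpha\le0)\to1/2$. The normal limit under $P_0^n$ also gives
$$P_0^n(\check\alpha\le0)=\Phi(-\sqrt n\,a_n/\varsigma_n)+o(1),$$
where $\Phi$ is the standard normal distribution function. Since $\varsigma_n$ is bounded, $\sqrt n\,a_n\to0$.

Now $\sqrt n\,\kappa^{1/r-1/2}\ge\sqrt{n\kappa}\to\infty$. So (A.14) forces $\sqrt n\,s\kappa^{3/2-1/r}\to0$, which is (1.1). ∎
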